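\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\title{The largest initial step size for logarithmic warm restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logarithmic step size $\eta_t=\eta_0(1-\ln t/\ln T)$ was proposed for stochastic gradient descent with warm restarts partly because it admits a large initial value $\eta_0$. We determine how large $\eta_0$ can be before convergence on $L$-smooth functions fails even with exact gradients. On quadratics, the threshold for $L\eta_0$ is asymptotic to $\log_\beta T$, where $\beta=1.4513\ldots$ is the Ramanujan--Soldner constant. On strongly convex functions with condition number $\kappa$, it is asymptotic to $a_\kappa\ln T$, with an explicit $a_\kappa\sim2/\ln\kappa$. It is $2+(4\ln\ln T-2\ln2+o(1))/\ln T$ on convex functions, and $2+(2+o(1))\ln\ln T/\ln T$ on non-convex functions. We also give a convergence criterion for every nonincreasing cycle of step sizes, tight up to a polynomial factor. We use it to show that the largest mean step size of a warm restart schedule that converges on all smooth convex functions is $(4+o(1))/L$. All counterexamples have dimension at most two.
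\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) \cite{rm} is often run with warm restarts: the step size decreases during a cycle of $T$ iterations and then jumps back to its initial value $\eta_0$ \cite{smith,sgdr}. Li et al.\ \cite{li} analyzed the cosine cycle on $L$-smooth functions for $\eta_0\le1/L$. Shamaee, Fathi Hafshejani and Saeidian \cite{source} introduced the logarithmic cycle. One advantage they claim for it is that the usual $O(1/\sqrt T)$ rate is reached with an initial step size that is larger by a factor $\ln T$. Their theorem still requires $\eta_0<1/L$.

We ask how large $\eta_0$ can really be. The question is peculiar to this step size. Its mean is only about $\eta_0/\ln T$, and for any fixed $\eta_0$ only a vanishing fraction of its steps exceed the classical limit $2/L$. It is therefore not clear that $\eta_0$ has to be bounded at all.

Steps above $2/L$ have been used on quadratics since Young \cite{young}. Lebedev and Finogenov \cite{lf} and Agarwal et al.\ \cite{agz} studied how products of consecutive steps amplify external perturbations, and \cite{agz} also contains negative results for Chebyshev steps on non-quadratic functions. Altschuler and Parrilo \cite{aprandom} expressed the rate of random step sizes through the average of $\ln|1-\lambda\eta|$. Cl\'ement and Steinerberger \cite{cs} used an integral of the same kind for exponentially increasing steps with restarts. Our treatment of quadratics follows this standard route.

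For general smooth convex functions, Grimmer \cite{grimmer} certified the convergence of particular periodic patterns by computer. Among the patterns in his table that are nonincreasing up to a cyclic shift, the largest mean step size is $2.63/L$, for $(4.9,1.5,1.5)/L$. The silver schedule \cite{silver}, which is far from monotone, has unbounded mean. A recent series of lower bounds, including \cite{machen,yeliu,jeong}, shows that its rate cannot be improved. These bounds concern the best error attainable at a given horizon, and they do not decide whether a given cycle converges. One-dimensional examples give necessary conditions on individual long steps \cite{ks,tsai}. They are not designed for a long run of steps that are each barely above $2/L$, which is what a warm restart produces. For non-convex functions, exact rates are known for steps below $2/L$ \cite{adz,rgp}. To our knowledge, the convergence threshold of a standard warm restart schedule has not been determined for any of these function classes. Table \ref{tab} lists our answers for the logarithmic step size.

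\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|l|l|c|}
\hline
Functions & $L\eta_0$ & Steps above $2/L$ & Reference\\
\hline
Non-convex & below $1$ (sufficient) & none & \cite{source}\\
\hline
Quadratic & $(2.6845\ldots+o(1))\ln T$ & $(0.4747\ldots+o(1))\,T$ & Theorem \ref{main}(i)\\
Strongly convex & $(a_\kappa+o(1))\ln T$ & about $T/\kappa$ for large $\kappa$ & Theorem \ref{main}(ii)\\
Convex & $2+\frac{4\ln\ln T-2\ln 2+o(1)}{\ln T}$ & $(\frac12+o(1))\ln^2T$ & Theorem \ref{main}(iii)\\
Non-convex & $2+\frac{(2+o(1))\ln\ln T}{\ln T}$ & $(\ln T)^{1+o(1)}$ & Theorem \ref{main}(iv)\\
\hline
\end{tabular}
\caption{The previous sufficient condition and the thresholds for the logarithmic step size.}
\label{tab}
\end{table}

\subsection{Contribution}
\begin{itemize}
\item We prove the four thresholds in Table \ref{tab}. Between the first two, the method converges on every quadratic, yet it is attracted to a non-optimal point of a $C^\infty$ strongly convex function on the plane.
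\item For every nonincreasing cycle, we show that the product of the one-step worst-case factors decides convergence on strongly convex functions, up to a polynomial factor (Theorem \ref{crit}). Periodic orbits were used to disprove the convergence of momentum methods in \cite{lrp,gtd}. Our orbits move the error to a sharp direction during the long steps and to a flat direction during the short ones.
\item We show that warm restarts can asymptotically double the limit $2/L$ on the mean step size for smooth convex functions, and can do no more, whatever the shape of the decay (Theorem \ref{mean}).
\item We give bounds for noisy gradients in the enlarged range of $\eta_0$, for strongly convex and for non-convex functions (Corollary \ref{sgd}).
\end{itemize}

Section 2 states the problem. Section 3 treats general cycles and then the logarithmic step size. Section 4 compares it with other step sizes, and Section 5 concludes. The lemmas are proved in Appendix A.

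Our notation is as follows:
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm and $z_+=\max\{z,0\}$. An empty product equals $1$.
\item $c$ and $C$ are positive constants that may change from line to line. Asymptotic notation refers to $T\to\infty$ unless stated otherwise.
\end{itemize}

\section{Problem Set-Up}
We minimize $f:\R^d\to\R$ with the update
\begin{equation}\label{update}
x_{t+1}=x_t-\eta_t\big(\nabla f(x_t)+\xi_t\big)
\end{equation}
under the following assumptions.
\begin{itemize}
\item {\bf Assumption 1.} The gradient of $f$ is $L$-Lipschitz.
\item {\bf Assumption 2.} Conditionally on the past, $\E_t\xi_t=0$ and $\E_t\|\xi_t\|^2\le\sigma^2$.
\item {\bf Assumption 3.} The function $f$ attains its minimum $f^*$ at some point $x^*$.
\end{itemize}
Let $\cN$ be the class of all functions satisfying Assumptions 1 and 3, in any dimension. Its subclasses of convex functions and of convex quadratics are $\cC$ and $\cQ$. Its subclass of $(L/\kappa)$-strongly convex functions is $\cC_\kappa$, and $\cC_\infty=\cC$.

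\subsection{The Step Size}
A \emph{cycle} is a sequence $\eta_1\ge\dots\ge\eta_T\ge0$ with $\eta_1>0$. It is repeated indefinitely, and $y_i$ denotes the iterate after $i$ complete cycles.

\begin{definition}
A cycle is \emph{stable} on a class if, for $\sigma=0$, we have $\nabla f(y_i)\to0$ for every $f$ in the class and every $y_0$. Otherwise it is \emph{unstable}.
\end{definition}

Exact gradients satisfy Assumption 2 for every $\sigma$, so our counterexamples also apply to SGD. Put $h_t=L\eta_t$, $\mu=1/\kappa$ and $r(h)=\max\{|1-h|,|1-\mu h|\}$. We use four quantities:
\begin{equation*}
H=\sum_{t=1}^Th_t,\qquad S=\sum_{t:\,h_t\le1}h_t,\qquad P=\prod_{t:\,h_t>2}(h_t-1),\qquad \rho=\prod_{t=1}^Tr(h_t).
\end{equation*}
For $\kappa=\infty$ we have $\rho=P$. In all proofs we replace $f$ by $f/L$, so that $L=1$. The classes $\cQ$, $\cC$ and $\cN$ are closed under multiplication by constants in $(0,1)$. Hence, on these classes, an unstable cycle remains unstable when it is scaled up.

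The \emph{logarithmic cycle} of \cite{source} is $\eta_t=\eta_0(1-\ln t/\ln T)$. Equivalently,
\begin{equation}\label{log}
h_t=a\ln\frac Tt=2+a\ln\frac\tau t,\qquad\text{where}\quad a=\frac{L\eta_0}{\ln T},\quad \tau=Te^{-2/a}.
\end{equation}
The steps above $2/L$ are those with $t<\tau$, and $\tau$ increases with $\eta_0$. For $1\le\kappa<\infty$, define
\[
J_\kappa(a)=\int_0^\infty e^{-s}\ln r(as)\,ds .
\]
The Ramanujan--Soldner constant $\beta=1.4513\ldots$ is the positive zero of the logarithmic integral $\operatorname{li}$. The next lemma collects the elementary facts that we need.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(a)] $J_\kappa$ is continuous and has a unique positive zero $a_\kappa$. It is negative before this zero and positive after it. We have $a_1=1/\ln\beta=2.6845\ldots$, and $a_\kappa<a_1$ for $\kappa>1$. As $\kappa\to\infty$, $e^{-2/a_\kappa}\sim1/\kappa$.
\item[(b)] Let $s_t=\ln(T/t)$. Then $\sum_ts_t^2\le2T$. For continuous $\varphi$ of at most linear growth, $\frac1T\sum_t\varphi(s_t)\to\int_0^\infty e^{-s}\varphi(s)\,ds$. The convergence is uniform over functions with a common Lipschitz constant.
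\item[(c)] If $\tau\to\infty$ and $\tau\le\ln^2T$, the logarithmic cycle satisfies
\[
L\eta_0=2+\frac{2\ln\tau+o(1)}{\ln T},\qquad S\sim H\sim\frac{2T}{\ln T},\qquad \ln P\sim\frac{2\tau}{\ln T}.
\]
\end{itemize}
\end{lemma}

\section{Algorithm and convergence}
Algorithm \ref{alg} is the method of \cite{source}, written for an arbitrary cycle.

\begin{algorithm}[h]
\caption{SGD with warm restarts}\label{alg}
Input: a cycle $\eta_1,\dots,\eta_T$, a point $y_0$ and the number of cycles $l$.\\
\For{$i=0,\dots,l-1$}{
Set $x_1=y_i$.\\
Apply \eqref{update} for $t=1,\dots,T$.\\
Set $y_{i+1}=x_{T+1}$.}
\end{algorithm}

With exact gradients on a quadratic, one cycle multiplies the component with curvature $z$ by
\[
q(z)=\prod_{t=1}^T(1-zh_t).
\]
So a cycle is stable on $\cQ$ if and only if $|q|<1$ on $(0,1]$.

\subsection{Convergence results for general cycles}
The factor $\rho$ allows a different worst-case curvature at every step. Long-step methods work because a single function cannot always realize all these worst cases. Our first theorem shows that, for a nonincreasing cycle, this effect is worth at most a polynomial factor.

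\begin{theorem}\label{crit}
Let $1<\kappa\le\infty$ and $N=(T+H)/(1-\mu)$.
\begin{itemize}
\item[(a)] If $\rho<1$, the cycle is stable on $\cC_\kappa$.
\item[(b)] If $\rho\ge CN^{18}$, where $C$ is an absolute constant, the cycle is unstable on $\cC_\kappa$, with a $C^\infty$ counterexample on $\R^2$. If the cycle is also stable on $\cQ$, the counterexample can be chosen so that $y_i$ converges to a non-optimal point for a nonempty open set of $y_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is the classical fact that $x\mapsto x-h\nabla f(x)$ is $r(h)$-Lipschitz.

For (b), we may assume that $|q|<1$ on $(\mu,1]$, since otherwise some $z\|x\|^2/2$ is a counterexample. We construct an attracting periodic orbit, and read all indices modulo $T$. Let $k$ be the number of steps with $h_t\ge2/(1+\mu)$. For $t\le k$ we have $h_t>1$ and $r(h_t)=h_t-1\le N$. For $k<t\le T$ we have $r(h_t)=1-\mu h_t\le1$. Thus $\rho\le N^k$, and so $k\ge4$.

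\emph{Step 1: two curvatures.} Let $\delta=1/(8N)$. For $\lambda\in[1-2\delta,1-\delta]$ and $\alpha\in[\mu+\delta,\mu+2\delta]$, put
\[
U=\prod_{t=3}^{k-1}(1-\lambda h_t),\qquad V=\prod_{t=k+1}^{T+1}(1-\alpha h_t).
\]
For all $h\ge0$ we have $h/r(h)\le2/(1-\mu)$, so $2\delta h_t\le r(h_t)/(2T)$. Hence every factor of $UV$ with $t\le T$ has modulus at least $(1-\frac1{2T})r(h_t)$. The indices $1,2,k$ are missing from these factors. Therefore
\begin{equation}\label{UV}
|UV|\ge\frac{\rho}{2N^3}\,|1-\alpha h_1|.
\end{equation}
Define a $T$-periodic sequence $x_t=(u_t,v_t)$ by
\begin{align*}
u_t&=|V|^{1/2}\prod_{s=3}^{t-1}(1-\lambda h_s)&&(3\le t\le T+2),\\
v_t&=|U|^{1/2}\prod_{s=k+1}^{t-1}(1-\alpha h_s)&&(k+1\le t\le T+k).
\end{align*}
Then $u_k=U|V|^{1/2}$ and $v_2=V|U|^{1/2}$.

\emph{Step 2: isolating $x_2$ and $x_k$.} For $t\ne k$ we have $\ln|u_t/u_k|=\pm\ell(\lambda)$. Here $\ell(z)=\sum_s\ln|1-zh_s|$ is a sum of fewer than $T$ terms, one of which has $s\in\{k-1,k\}$. That term has $h_s>1$, so $\ell''\le-(1/h_s-z)^{-2}\le-1$ on $[0,1]$, away from the singularities of $\ell$.

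The singularities cut $[0,1]$ into at most $T$ pieces. On each piece, concavity shows that $\{|\ell|\le\varepsilon\}$ consists of at most two intervals. On an interval of length $w$, the value of $\ell$ at the midpoint exceeds the average of its end values by at least $w^2/8$. So each of these intervals has length at most $4\sqrt\varepsilon$. Take $\sqrt\varepsilon=\delta/(32N^2)$. The set of $\lambda$ for which $|\ell(\lambda)|\le\varepsilon$ for some $t\neq k$ then has measure at most $8T^2\sqrt\varepsilon\le\delta/4$.

The same argument applies to $\ln|v_t/v_2|$ as a function of $\alpha$, because each sum contains $h_1$ or $h_2$. The set of $\alpha$ with $|1-\alpha h_1|<\delta/4$ has measure at most $\delta/2$. We can therefore choose $\lambda$ and $\alpha$, neither a root of $q$, such that $|1-\alpha h_1|\ge\delta/4$ and
\begin{equation}\label{iso}
|u_t-u_k|>\tfrac\varepsilon2|u_k|\quad(t\ne k),\qquad |v_t-v_2|>\tfrac\varepsilon2|v_2|\quad(t\ne2).
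\end{equation}

\emph{Step 3: the function.} With $A=\operatorname{diag}(\lambda,\alpha)$, the sequence satisfies $x_{t+1}=x_t-h_t(Ax_t+b_t)$, where $b_t=0$ except for
\[
b_2=\Big(\frac{(q(\lambda)-1)|V|^{1/2}}{h_2},\,0\Big),\qquad b_k=\Big(0,\,\frac{(q(\alpha)-1)|U|^{1/2}}{h_k}\Big).
\]
Put $R_2=\varepsilon|v_2|/4$ and $R_k=\varepsilon|u_k|/4$. By \eqref{iso}, the closed balls of radius $R_j$ around $x_j$, $j\in\{2,k\}$, are disjoint. They contain neither the origin nor any other $x_t$. Fix a $C^\infty$ function $\chi$ that is supported in the unit ball and equals $1$ near $0$, and define
\[
f(x)=\tfrac12\langle x,Ax\rangle+\sum_{j\in\{2,k\}}\chi\Big(\frac{x-x_j}{R_j}\Big)\langle b_j,x-x_j\rangle .
\]
Then $\nabla f(x_t)=Ax_t+b_t$ for every $t$, so $(x_t)$ is an orbit of the method. The Hessian of the $j$-th added term has norm at most
\[
C_0\frac{\|b_j\|}{R_j}\le\frac{8C_0}{\varepsilon|UV|^{1/2}},
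\]
where $C_0$ depends only on $\chi$. By \eqref{UV}, $|UV|\ge\rho/(64N^4)$, while $\varepsilon\delta=2^{-19}N^{-7}$. So this norm is at most $\delta$ once $\rho\ge CN^{18}$. Since $\lambda,\alpha\in[\mu+\delta,1-\delta]$, we obtain $f\in\cC_\kappa$.

The only minimizer of $f$ is $0$, and $x_1\ne0$. Finally, $\nabla^2f=A$ near every $x_t$. Near its fixed point $x_1$, the map $y_i\mapsto y_{i+1}$ is therefore affine with linear part $\operatorname{diag}(q(\lambda),q(\alpha))$, which is a contraction.
\end{proof}

Without strong convexity we have $\rho\ge1$, and part (a) says nothing. The next two lemmas take its place. In both, the short steps at the end of a cycle make the gradient small enough to pay for the long steps that follow. The first builds on standard short-step estimates, as in \cite{dt,tv}.

\begin{lemma}\label{cvx}
\begin{itemize}
\item[(a)] Every cycle with $P<1+S$ is stable on $\cC$.
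\item[(b)] Let $h=2-T^{-1/2}$ and $j=\lceil2\sqrt T\ln(2T)\rceil+1$. For large $T$, the cycle $h_1=h(T-j)$, $h_2=\dots=h_T=h$ is stable on $\cC$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{ncvx}
Every cycle with $P^2\le9/8$ and $S\ge1$ is stable on $\cN$. For such a cycle, draw $\bar x$ from the iterates of all $l$ cycles at which $h_t\le1$, with probability proportional to $h_t$. Under Assumptions 1--3,
\[
\E\|\nabla f(\bar x)\|^2\le\frac{9L(f(y_0)-f^*)}{2lS}+\frac{\sigma^2\big(1+4\sum_th_t^2\big)}{S}.
\]
\end{lemma}

We can now find the largest mean step size over all shapes of decay.

\begin{theorem}\label{mean}
The supremum of $\frac1T\sum_t\eta_t$ over all cycles of length $T$ that are stable on $\cC$ equals
\[
\frac1L\Big(4+O\Big(\frac{\ln T}{\sqrt T}\Big)\Big).
\]
\end{theorem}

\begin{proof}
The cycle in Lemma \ref{cvx}(b) has $H=h(2T-j-1)=4T-O(\sqrt T\ln T)$, which gives the lower bound.

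For the upper bound, take a stable cycle and put $H'=H-h_1$. We first use two one-dimensional functions of Huber type, in the spirit of \cite{ks,tsai}.

Suppose that $w=(h_1-H')/2\ge1$, and let $f'(x)=\max\{-1,\min\{1,x/w\}\}$. From $x_1=w$ we get $x_2=-w-H'$ and $x_{T+1}=-w$. By symmetry $y_i=(-1)^iw$, which contradicts stability. Hence $H<2+2H'$.

Suppose that $\theta=H/(h_1h_2)\le1$, and let $f'(x)=\min\{1,1+\theta x\}$. From $x_1=0$ we get $x_2=-h_1$, $x_3=H-h_1-h_2$ and $x_{T+1}=0$. Since $f'(0)=1$, this again contradicts stability. Hence $h_2^2\le h_1h_2<H$.

For $h>2$ we have $h-2\le(h-1)\ln(h-1)$. It follows that $H'\le2(T-1)+\sqrt H\ln P$. Theorem \ref{crit}(b) with $\kappa=\infty$ gives $P<C(T+H)^{18}$, and so
\[
H\le4T+2\sqrt H\,\ln\big(C(T+H)^{18}\big).
\]
This implies first $H=O(T)$, and then $H\le4T+O(\sqrt T\ln T)$.
\end{proof}

The first example in this proof also shows that the condition $P<1+S$ is exact for one long step followed by steps of size at most $1/L$.

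\subsection{Convergence results for the logarithmic step size}
For convex functions, the results above place the threshold between $P=S$ and a power of $T$. For the logarithmic cycle, a second construction shows that the lower end is correct up to logarithmic factors.

\begin{lemma}\label{wall}
Let $\ln T\le\tau\le\ln^2T$, with $T$ large. The logarithmic cycle has a periodic orbit on $\R^2$ with $\nabla f(y_i)\ne0$
\begin{itemize}
\item[(a)] for some $f\in\cC$, if $P\ge T\ln^5T$;
\item[(b)] for some $f\in\cN$, if $P\ge\ln^{10}T$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{main}
The following statements hold for the logarithmic cycle and all large $T$. In (i) and (ii), $L\eta_0=a\ln T$ with $a>0$ fixed.
\begin{itemize}
\item[(i)] On $\cQ$, the cycle is stable if $a<1/\ln\beta$ and unstable if $a>1/\ln\beta$.
\item[(ii)] Fix $1<\kappa<\infty$. On $\cC_\kappa$, the cycle is stable if $a<a_\kappa$ and unstable if $a>a_\kappa$. If $a_\kappa<a<1/\ln\beta$, there is a $C^\infty$ function $f\in\cC_\kappa$ on $\R^2$ for which $y_i$ converges to a non-optimal point for a nonempty open set of $y_0$.
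\item[(iii)] Fix $0<\varepsilon<\frac12$. On $\cC$, the cycle is stable if $\tau\le(\frac12-\varepsilon)\ln^2T$ and unstable if $\tau\ge(\frac12+\varepsilon)\ln^2T$.
\item[(iv)] On $\cN$, the cycle is stable if $\tau\le\frac1{40}\ln T$ and unstable if $\tau\ge6\ln T\ln\ln T$.
\end{itemize}
\end{theorem}

By Lemma \ref{basic}(c), parts (iii) and (iv) give the last two rows of Table \ref{tab}.

\begin{proof}
(i) With $b=az$, we have $\ln|q(z)|=\sum_t\ln|1-bs_t|$. Let $a<a_1$. For $0<b\le\frac12$, the inequality $\ln|1-y|\le-y+y^2/2$ and Lemma \ref{basic}(b) give
\[
\tfrac1T\ln|q(z)|\le-b(1-o(1))+b^2<0.
\]
For $\frac12\le b\le a$, bound each term by $\varphi(s)=\ln\max\{\epsilon,|1-bs|\}$. This function is $(a/\epsilon)$-Lipschitz, and the truncation increases the integral against $e^{-s}$ by at most $2\epsilon/b\le4\epsilon$. Thus $\frac1T\ln|q(z)|\le J_1(b)+4\epsilon+o(1)$, uniformly in $b$. For small $\epsilon$ this is negative by Lemma \ref{basic}(a).

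Now let $a>a_1$. The function $\varphi(s)=\int_{a_1}^a\ln|1-bs|\,db$ is continuous and has logarithmic growth. Hence
\[
\frac1T\int_{a_1}^a\ln|q(b/a)|\,db\to\int_{a_1}^aJ_1(b)\,db>0,
\]
and $|q(z)|>1$ for some $z\in(0,1]$.

(ii) Since $r\ge(1-\mu)/(1+\mu)>0$, Lemma \ref{basic}(b) gives $\frac1T\ln\rho\to J_\kappa(a)$ and $N=O(T)$. The claims follow from Theorem \ref{crit} and part (i).

(iii) By scaling, it suffices to consider $\tau=(\frac12\mp\varepsilon)\ln^2T$. Lemma \ref{basic}(c) gives $P=T^{1\mp2\varepsilon+o(1)}$ and $S=T^{1-o(1)}$. Apply Lemma \ref{cvx}(a) in the first case and Lemma \ref{wall}(a) in the second.

(iv) For $\tau=\frac1{40}\ln T$ we have $P^2\to e^{1/10}<9/8$, and Lemma \ref{ncvx} applies. For $\tau=6\ln T\ln\ln T$ we have $P=(\ln T)^{12+o(1)}$, and Lemma \ref{wall}(b) applies.
\end{proof}

These initial step sizes can also be used with noisy gradients.

\begin{corollary}\label{sgd}
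Under Assumptions 1--3, Algorithm \ref{alg} with the logarithmic cycle satisfies the following for all large $T$ and all $l\ge1$.
\begin{itemize}
\item[(a)] Let $f\in\cC_\kappa$ with $1<\kappa<\infty$, and let $\eta_0=a\ln T/L$ with $0<a<a_\kappa$. Then, with $c,C$ depending only on $a$ and $\kappa$,
\[
\E\|y_l-x^*\|^2\le e^{-clT}\|y_0-x^*\|^2+\frac{C\sigma^2}{L^2\sqrt T}.
\]
\item[(b)] Let $f\in\cN$ and $\tau=\frac1{40}\ln T$, so that $\eta_0>2/L$. The output of Lemma \ref{ncvx} satisfies
\[
\E\|\nabla f(\bar x)\|^2\le\frac{3L(f(y_0)-f^*)\ln T}{lT}+\frac{17\sigma^2}{\ln T}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
(a) The quantity $D_t=\E\|x_t-x^*\|^2$ satisfies $D_{t+1}\le r(h_t)^2D_t+h_t^2\sigma^2$. Therefore
\[
D_{T+1}\le\rho^2D_1+\sigma^2\sum_th_t^2\prod_{s>t}r(h_s)^2,\qquad \rho\le e^{-cT}.
\]
Let $\theta=e^{-1/a}$. For $t=T-j\ge\theta T$ we have $h_t\le1$, $r(h_t)\le e^{-\mu h_t}$ and $aj/T\le h_t\le aj/(\theta T)$. These terms of the sum contribute at most
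\[
C\sum_{j\ge0}(j/T)^2e^{-\mu aj(j-1)/T}=O(T^{-1/2}).
\]
Now let $t<\theta T$. If $h_t>2$, then $\prod_{s>t}r(h_s)\le\rho$. Otherwise this product is at most $\prod_{s\ge\theta T}r(h_s)\le e^{-cT}$. So the remaining terms are exponentially small. Iterating over the cycles proves the claim.

(b) Insert $S\sim2T/\ln T$ and $\sum_th_t^2\le(8+o(1))T/\ln^2T$ into Lemma \ref{ncvx}.
\end{proof}

For $l=1$, part (b) has the order that \cite[Theorem 3.1]{source} gives for a fixed $\eta_0<1/L$. Unlike the restart bound in \cite[Corollary 3.2]{source}, it decreases with $l$.

\section{Comparison with Other Step Sizes}
The general results also locate the thresholds of the cosine cycle $\eta_t=\eta_0\cos^2\frac{\pi t}{2T}$ and the linear cycle $\eta_t=\eta_0(1-t/T)$.

\begin{corollary}
On $\cC$, the threshold for $L\eta_0$ is $2+\Theta((\ln T/T)^{2/3})$ for the cosine cycle and $2+\Theta((\ln T/T)^{1/2})$ for the linear cycle. On $\cQ$, the cosine cycle with fixed $L\eta_0>4$ is unstable for large $T$.
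\end{corollary}

\begin{proof}
Let $L\eta_0=2+\epsilon$ with $\epsilon\to0$ and $T\epsilon\to\infty$. Then $S$ and $H$ are of order $T$, and $\ln P\sim\sum_t(h_t-2)_+$. This sum is $\Theta(T\epsilon^{3/2})$ for the cosine cycle and $\Theta(T\epsilon^2)$ for the linear cycle. Lemma \ref{cvx}(a) gives stability when $\ln P\le\frac12\ln T$, and Theorem \ref{crit}(b) gives instability when $\ln P\ge19\ln T$.

For the last claim, use the classical identity $\int_0^1\ln|1-b\cos^2\frac{\pi u}2|\,du=\ln(b/4)$ for $b\ge1$, and average over $b\in[4,L\eta_0]$ as in the proof of Theorem \ref{main}(i).
\end{proof}

On quadratics, the logarithmic cycle thus admits a mean step size of $2.68/L$, while the cosine cycle is limited to $(2+o(1))/L$. On convex functions the order is reversed: the largest mean step sizes are asymptotic to $2/(L\ln T)$ and $1/L$.

The mean step size limits the rate. With exact gradients and $\|y_0-x^*\|=R$, the Huber function of \cite{dt} with kink at $R/(2lH+1)$ gives $f(y_l)-f^*=LR^2/(4lH+2)$. After $n=lT$ iterations, the worst-case error of any cycle that is stable on $\cC$ is therefore at least $(1-o(1))LR^2/(16n)$. For a stable logarithmic cycle it is at least $(1-o(1))LR^2\ln T/(8n)$, so a larger $\eta_0$ cannot remove the factor $\ln T$.

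\section{Conclusion}
The initial value of the logarithmic step size may grow like $\ln T$ on strongly convex functions, but it can exceed $2/L$ only slightly without strong convexity. Quadratics give the wrong threshold in both cases. For arbitrary nonincreasing cycles on convex functions, the mean step size can asymptotically reach $4/L$ and no more.

The thresholds are asymptotic in $T$ and concern the worst case. In the non-convex case, our bounds on the number of long steps differ by a factor of order $\ln\ln T$, which does not affect the expansion in Table \ref{tab}. We leave open this gap, the thresholds in dimension one, and the effect of momentum.

\subsection*{Appendix A}

\begin{proof}[\bf Proof of Lemma \ref{basic}]
(a) Substituting $h=as$ gives
\[
ae^{2/a}J_\kappa(a)=\int_0^\infty e^{(2-h)/a}\ln r(h)\,dh .
\]
The function $\ln r$ is negative on $(0,2)$ and positive on $(2,\infty)$. So the right side is continuous and strictly increasing in $a$, with limits $-\infty$ and $+\infty$. This gives the unique zero. Integration by parts gives
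\[
J_1(a)=\mathrm{p.v.}\!\int_0^\infty\frac{e^{-s}}{s-1/a}\,ds=-e^{-1/a}\operatorname{li}(e^{1/a}),
\]
so $a_1=1/\ln\beta$. For $\kappa>1$ we have $J_\kappa>J_1$, and hence $a_\kappa<a_1$.

Now fix $c>0$, put $a=2/\ln(c\kappa)$ and let $\kappa\to\infty$. The range $as<2$ contributes $-(1+o(1))a/\kappa$ to $J_\kappa(a)$. The range $as>2$ contributes $e^{-2/a}\int_0^\infty e^{-s}\ln(1+as)\,ds\sim a/(c\kappa)$. So $J_\kappa(a)$ is eventually positive if $c<1$ and negative if $c>1$. This proves $e^{-2/a_\kappa}\sim1/\kappa$.

(b) For $u\in(0,1)$ we have $0\le s_{\lceil Tu\rceil}\le\ln(1/u)$ and $s_{\lceil Tu\rceil}\to\ln(1/u)$. The first claim follows from $\int_0^1\ln^2u\,du=2$, and the second from dominated convergence. The third follows because the convergence also holds in $L^1(0,1)$.

(c) By \eqref{log}, $L\eta_0=2/(1-\ln\tau/\ln T)$. This gives the first formula and $a\sim2/\ln T$. Part (b) gives $H\sim aT$. Only the steps with $t<\sqrt{T\tau}$ exceed $1$, so $S\sim H$. Finally, $a\ln\tau\to0$, so $\ln P\sim a\sum_{t<\tau}\ln(\tau/t)\sim a\tau$.
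\end{proof}

The next two proofs use the following inequality \cite[Theorem 2.1.5]{nesterov}. If $\phi$ is convex and $\nabla\phi$ is $K$-Lipschitz, then
\begin{equation}\label{coco}
\phi(x)\ge\phi(y)+\langle\nabla\phi(y),x-y\rangle+\frac1{2K}\|\nabla\phi(x)-\nabla\phi(y)\|^2 .
\end{equation}
In both proofs, $g_t=\nabla f(x_t)$ and $k$ is the number of steps with $h_t>2$.

\begin{proof}[\bf Proof of Lemma \ref{cvx}]
Put
\[
D_t=\|x_t-x^*\|^2,\quad G_t=\|g_t\|^2,\quad Z_t=\|g_t-g_{t+1}\|^2,\quad F_t=f(x_t)-f^*-\tfrac12G_t,
\]
and $G=G_{T+1}$. Apply \eqref{coco} to the pairs $(x_t,x^*)$ and $(x_t,x_{t+1})$, in both orders. We obtain $F_t\ge0$ and
\begin{align}
D_t-D_{t+1}&\ge h_t\big(2F_t+(2-h_t)G_t\big),\label{A}\\
f(x_t)-f(x_{t+1})&\ge\tfrac{h_t}2(G_t+G_{t+1})+\tfrac{1-h_t}2Z_t,\label{B}\\
h_t(G_t-G_{t+1})&\ge(2-h_t)Z_t.\label{C}
\end{align}
By \eqref{C}, $G_t$ is nonincreasing for $t>k$. For $t\le k$, \eqref{C} and $Z_t\le h_t^2G_t$ give $G_{t+1}\le(h_t-1)^2G_t$, while \eqref{A} gives $D_{t+1}-D_t\le((h_t-1)^2-1)G_t$. These bounds telescope to $D_{k+1}\le D_1+(P^2-1)G_1$.

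It therefore suffices to prove
\begin{equation}\label{goal}
D_{k+1}-D_{T+1}\ge MG\qquad\text{for some fixed }M>P^2-1.
\end{equation}
Indeed, the nonnegative quantity $\|y_i-x^*\|^2+(P^2-1)\|\nabla f(y_i)\|^2$ then decreases by at least $(M-P^2+1)\|\nabla f(y_{i+1})\|^2$ in each cycle, which proves stability.

(a) Let $h_t\le1$ and $S_t=\sum_{s=t}^Th_s$. Summing \eqref{B} and using $F_{T+1}\ge0$ gives $f(x_t)-f^*\ge(S_t+\frac12)G$. By \eqref{A},
\[
D_t-D_{t+1}\ge h_t\big(2(f(x_t)-f^*)+(1-h_t)G_t\big)\ge h_t(2S_t+2-h_t)G.
\]
The right sides sum to $(S^2+2S)G$. Steps with $1<h_t\le2$ do not increase $D_t$. So \eqref{goal} holds with $M=(1+S)^2-1$.

(b) Here $k=1$. Put $\epsilon=2-h=T^{-1/2}$ and $e_t=G_t-G\ge0$ for $t\ge2$. Eliminating $Z_t$ from \eqref{B} by \eqref{C} gives
\[
F_t-F_{t+1}\ge hG_{t+1}-\frac{(h-1)^2}{\epsilon}(G_t-G_{t+1}).
\]
Summing, and using $1\le h\le2$, we get
\begin{equation}\label{F}
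F_t\ge h(T+1-t)G+\sum_{s>t}e_s-e_t/\epsilon .
\end{equation}
Let $\omega_t=\min\{1,\frac{\epsilon^2}2(1+\epsilon)^{t-2}\}$. These weights satisfy $\omega_t\le\frac{\epsilon^2}2+\epsilon\sum_{2\le s<t}\omega_s$, and $\omega_t=1$ for $t>j$. By \eqref{A} and $F_t\ge0$,
\[
D_2-D_{T+1}\ge h\sum_{t=2}^T(2\omega_tF_t+\epsilon e_t).
\]
After inserting \eqref{F}, the coefficient of $e_t$ in the sum is $\epsilon+2\sum_{2\le s<t}\omega_s-2\omega_t/\epsilon\ge0$. Hence
\[
D_2-D_{T+1}\ge2h^2G\sum_{t=j+1}^T(T+1-t)\ge h_1^2G.
\]
Since $P=h_1-1$, this proves \eqref{goal}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{ncvx}]
Write $f_t=\E f(x_t)$, $G_t=\E\|g_t\|^2$, $p_t=h_t-1$ and $\Sigma=\sum_{t:\,h_t\le1}h_tG_t$. The function $\phi=\frac12\|\cdot\|^2-f$ is convex and has a $2$-Lipschitz gradient. Let $d_t=\nabla\phi(x_{t+1})-\nabla\phi(x_t)$. By \eqref{coco},
\begin{equation}\label{desc}
f_{t+1}\le f_t+\tfrac12(p_t^2-1)G_t+\tfrac12h_t^2\sigma^2-\tfrac14\E\|d_t\|^2 .
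\end{equation}

Let $t\le k$. We have $-g_{t+1}=p_t(g_t+\xi_t)+\xi_t+d_t$. Monotonicity of $\nabla\phi$ gives $\langle d_t,g_t+\xi_t\rangle\le0$. Hence $\|g_{t+1}\|^2\le\|p_tg_t+h_t\xi_t\|^2+2\|d_t\|^2+\|\xi_t\|^2$, and
\begin{equation}\label{grow}
G_{t+1}\le p_t^2G_t+2\E\|d_t\|^2+(h_t^2+1)\sigma^2 .
\end{equation}
Put $c_t=\prod_{s=t}^kp_s^2-1\in[0,\frac18]$, so that $c_{k+1}=0$ and $c_t=p_t^2c_{t+1}+p_t^2-1$. Adding $c_{t+1}/2$ times \eqref{grow} to \eqref{desc} gives
\[
f_{t+1}+\tfrac12c_{t+1}G_{t+1}\le f_t+\tfrac12c_tG_t+h_t^2\sigma^2 .
\]
Sum this over $t\le k$, and sum \eqref{desc} over $t>k$. The result is
\begin{equation}\label{cyc}
f_{T+1}\le f_1+\tfrac1{16}G_1-\tfrac12\Sigma+\sigma^2\sum_th_t^2 .
\end{equation}

Consider the shortest final segment of the cycle whose steps sum to at least $1$. Since $S\ge1$, its steps are at most $1$ and their sum is at most $2$. On this segment, $\|g_{t+1}\|\le\|g_t\|+h_t\|g_t+\xi_t\|$ gives
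\[
G_{t+1}\le(1+h_t)\big(G_t+h_t(G_t+\sigma^2)\big)\le G_t+3h_tG_t+2h_t\sigma^2 .
\]
The smallest $G_t$ on the segment is at most $\Sigma$. Summing from that index gives $G_{T+1}\le4\Sigma+4\sigma^2$. Together with \eqref{cyc}, this yields
\[
\tfrac14\Sigma\le\big(f_1+\tfrac1{16}G_1\big)-\big(f_{T+1}+\tfrac1{16}G_{T+1}\big)+\sigma^2\Big(\tfrac14+\sum_th_t^2\Big).
\]
Sum over the $l$ cycles, use $\|\nabla f(y_0)\|^2\le2(f(y_0)-f^*)$, and divide by $lS/4$. This is the stated bound. For $\sigma=0$, the values of $\Sigma$ are summable over the cycles. Since $G_{T+1}\le4\Sigma$, the cycle is stable.
\end{proof}

The last proof uses the Poincar\'e--Miranda theorem \cite{kulpa}: a continuous map from a rectangle to $\R^2$ has a zero if, for $i=1,2$, its $i$-th component is negative on the side where the $i$-th variable is smallest and positive on the opposite side.

\begin{proof}[\bf Proof of Lemma \ref{wall}]
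The orbit will slide down a slope during the short steps and reach a soft wall at the restart. The wall starts an oscillation, the long steps amplify it, and the oscillation against the wall pushes the iterate back up the slope.

\emph{Step 1: the function.} Put
\[
k=\lfloor\tau\rfloor,\quad\delta=\ln^{-2}T,\quad\lambda=1-\delta,\quad m=\lceil\ln^4T\rceil,\quad B=4m,\quad p_t=\lambda h_t-1 .
\]
We have $k\delta\le1$, $h_1=2+o(1)\le3$, $P\le T^3$, and $h_t\ge1$ for $t\le\sqrt T$. Moreover,
\begin{equation}\label{p}
(1-2\delta)(h_t-1)\le p_t\le h_t-1\quad(t\le k),\qquad|p_t|\le1-\delta h_t\quad(t>k).
\end{equation}
Since $Pe^{-\delta(m-k)}\le1$, it follows that
\begin{equation}\label{suffix}
\prod_{s<t\le m}|p_t|\le1\qquad(0\le s\le m).
\end{equation}
For $0\le\gamma\le\delta/2$, define
\[
f(u,v)=\tfrac\lambda2u^2+\psi(v)+\Phi(u/4-v),\qquad\Phi'(z)=\tfrac\delta2\min\{z_+,1\}+\gamma(z-B)_+ ,
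\]
with $\psi(0)=\Phi(0)=0$. In case (a) take $\psi'=1$. In case (b) take $\psi'(v)=\min\{1,(B+1-v)_+\}$.

Almost everywhere, the Hessian of the first two terms has spectrum in $[-1,\lambda]$, and that of the third has spectrum in $[0,\delta]$. So $\nabla f$ is $1$-Lipschitz, and $f$ is convex in case (a). Let $\gamma>0$. In case (a), $f=\frac\lambda2u^2+\frac u4+\Phi(z)-z$ with $z=u/4-v$, so $f$ is coercive. Its minimum is at most $0$ and is attained at a point with $v\le0$. That point is also a minimizer in case (b), where $f$ is unchanged for $v\le B$ and is at least $B$ elsewhere.

\emph{Step 2: a truncated recursion.} Each map $v\mapsto v-h_t\psi'(v)$ is an increasing bijection of $\R$. So there is a unique sequence with $\bar v_{t+1}=\bar v_t-h_t\psi'(\bar v_t)$ for $m<t\le T$ and $\bar v_{T+1}=\frac12$. Put $V=\bar v_{m+1}$.

In case (a), $\bar v_t=\frac12+\sum_{s\ge t}h_s$. In case (b), $B\le\bar v_t<B+1$ for $m<t\le\sqrt T$: a larger value would never move, and a smaller one would end below $0$. In both cases,
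\begin{equation}\label{V}
B\le V\le T,\qquad P\ge V\ln^5T,\qquad\bar v_t\ge\tfrac12,\qquad\bar v_t\ge V/2\quad(m<t\le\sqrt T).
\end{equation}
Start from $v_1=\frac12$ and $|u_1|\le\delta/16$, and run
\begin{equation}\label{rec}
u_{t+1}=-p_tu_t-\tfrac14h_t\nu_t,\qquad v_{t+1}=v_t-h_t\psi'(v_t)+h_t\nu_t,
\end{equation}
where $\nu_t=\Phi'(u_t/4-v_t)$ for $t\le m$ and $\nu_t=0$ for $t>m$. This is gradient descent on $f$ with the wall $\Phi$ removed after time $m$. Put $I=\sum_{t\le m}h_t\nu_t$. From \eqref{rec},
\begin{equation}\label{I}
-3m\le v_t\le\tfrac12+I\quad(t\le m+1),\qquad\text{and}\qquad v_{m+1}\le V\ \Longrightarrow\ I\le V+3m\le2V .
\end{equation}

\emph{Step 3: signs on the boundary.} Consider the continuous map
\[
(u_1,\gamma)\mapsto(u_1-u_{T+1},\ v_{m+1}-V)\qquad\text{on }[-\tfrac\delta{16},\tfrac\delta{16}]\times[0,\tfrac\delta2].
\]
The recursion has linear growth, so $|u_{m+1}|\le C^m$. By \eqref{p}, $|u_{T+1}|\le C^m\exp(-\delta\sum_{t>m}h_t)<\delta/16$. Thus the first component has the required signs. If $\gamma=0$, then $\nu_t\le\delta/2$ and $v_t$ decreases, so $v_{m+1}<V$.

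Let $\gamma=\delta/2$, and suppose for a contradiction that $v_{m+1}\le V$. By \eqref{I}, $\nu_t\le2V$ and $v_t\le3V$ for $t\le m$. The formula for $\Phi'$ then gives
\begin{equation}\label{cap}
u_t\le4(v_t+B+2\nu_t/\delta)\le32V/\delta\qquad(t\le m).
\end{equation}
Put $w_t=u_t+\delta/(8\lambda)$, so that
\[
w_{t+1}=-p_tw_t+\tfrac14h_t\big(\tfrac\delta2-\nu_t\big).
\]
Since $\nu_1=0$, we have $w_2\ge\delta/20$ and $v_2\le-\frac32$. We prove by induction that
\begin{equation}\label{alt}
w_{t+1}/w_t\le-(1-\delta)p_t\le-(1-3\delta)(h_t-1)\qquad(2\le t\le k).
\end{equation}
The second inequality follows from \eqref{p}. Note that $(1-3\delta)^k\ge e^{-4}$. For the first inequality there are three cases.
\begin{itemize}
\item If $w_t<0$, then $u_t/4-v_t\le3m<B$. So $\nu_t\le\delta/2$ and $w_{t+1}\ge-p_tw_t$.
\item If $w_t\ge2$, then $w_{t+1}\le-p_tw_t+3\delta/8\le-(1-\delta)p_tw_t$.
\item If $0<w_t<2$, the induction hypothesis gives $|w_s|\le2e^4$ for $2\le s\le t$. For these $s$ we have $u_s/4-v_s\le B$, and so $\nu_s\le\delta/2$. Hence $v_t\le v_2\le-\frac32$ and $1\le u_t/4-v_t\le B$. Thus $\nu_t=\delta/2$ and $w_{t+1}=-p_tw_t$.
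\end{itemize}
By \eqref{alt} and \eqref{V}, one of $w_k$ and $w_{k+1}$ is at least $c\delta P\ge cV\ln^3T$. This contradicts \eqref{cap}. Therefore $v_{m+1}>V$ when $\gamma=\delta/2$.

\emph{Step 4: the orbit.} By the Poincar\'e--Miranda theorem, there are $u_1$ and $\gamma>0$ with $u_{T+1}=u_1$ and $v_{m+1}=V$. Then $v_t=\bar v_t$ for $t>m$, and so $v_{T+1}=v_1$.

It remains to check that removing the wall had no effect, that is, $u_t/4\le v_t$ for $t>m$. By \eqref{rec}, \eqref{suffix} and \eqref{I}, we have $|u_{m+1}|\le|u_1|+I/4\le V$. For $m<t\le\sqrt T$, \eqref{p} and \eqref{V} give $|u_t|\le V\le2v_t$. For $t>\sqrt T$, they give $|u_t|\le Te^{-\delta(\sqrt T-m-1)}\le1\le2v_t$. So \eqref{rec} is a periodic orbit of gradient descent on $f$. At its restart point, $\partial_vf=1\ne0$.
\end{proof}

\end{document}
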